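# Debiased DPO Reverses Its Labeler under Benign Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased DPO (DeDPO) corrects synthetic preference labels with a few human labels. Its loss is unbiased for every labeler, and over a fixed class of bounded logits its minimizer converges to the human optimum. We ask what DeDPO learns when the model can memorize its training pairs and training continues. For linear logits in the benign overfitting regime, we show that it first learns the human preference and then abandons it. Eventually the model prefers an image when humans choose it more often than the labeler does. For a deterministic labeler this is the negation of the labeler, so a judge with 83% accuracy produces a model with 17% accuracy. Ordinary DPO with the same model is asymptotically Bayes optimal at every fixed training time. We bound the time of the reversal, exhibit it in an exact Gaussian diffusion model, and prove that, within a general family of convex preference losses, only the squared loss is immune.

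## 1 Introduction

Direct Preference Optimization (DPO) [1] and its diffusion version [2] align a generative model by fitting a classifier to pairwise comparisons. To save human labels, Pham et al. [3] proposed DeDPO, which trains on synthetic labels and corrects them on a human-labeled subset. They show that this amounts to cross-entropy with *amplified targets*. When a quarter of the pairs have human labels, a pair on which the human overrules the labeler receives the target $4$ or $-3$.

No probability can match such a target, so the gradient of that pair never vanishes. The convergence theorem of [3] is unaffected, because it assumes bounded logits in a class of fixed dimension. In practice, large models see the same pairs many times. The SD1.5 schedule of [3] makes about fifty passes over the human labels. **Which preference do the amplified targets teach a model that can memorize?**

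One might expect the model to memorize the corrections and fall back on the synthetic labeler. We prove that it moves the other way. Let $g$ and $\hat g$ be the probabilities that a human and the labeler prefer a given image of a new pair. The Bayes rule chooses that image when $g>1/2$. After long training, DeDPO chooses it when $g>\hat g$.

We make three contributions. **First**, we prove this reversal for every human-label fraction and every nonzero strength of the correction, with a bound that holds at all late times simultaneously. **Second**, we show that the correct logit is learned early, bound the reversal time from both sides, and characterize the losses that avoid it. **Third**, we verify our assumptions for a Gaussian kernel and apply the result to a diffusion model with resampled noise, whose samples drift toward the style that the labeler rejects.

## 2 Related Work

**Debiased alignment.** DeDPO builds on augmented inverse weighting [4] and doubly robust self-training [5], and is closely related to prediction-powered inference [6]. Xia et al. [7] apply the same correction to language models and obtain rates that improve with human–labeler agreement. The guarantees for debiased DPO in [3, 7] assume uniformly bounded logits or rewards, together with a complexity bound. We determine the learned predictor in a regime where both conditions fail.

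**Overfitting of unbiased risk estimators.** In weakly supervised learning, unbiased risks are known to become negative and to overfit [8, 9, 10]. Liu [11] notes that memorization invalidates the usual unbiasedness argument for loss correction. Our result identifies the limit for DeDPO. Divergence alone does not decide the outcome: a coin-flip labeler leads to the best possible classifier, and the Bayes labeler leads to the worst.

**Benign overfitting.** Our split into shared and private features follows [12]. The closest work is by Shamir [13], who shows that the shared part of a max-margin classifier minimizes a weighted squared hinge loss, and that interpolation can be inconsistent for other regression losses. Zhou et al. [14] explain related effects for Gaussian data through Moreau envelopes. Eq. (4) below is the stationarity condition of such an envelope. Square-loss kernel trajectories are computed in [15, 16], and linear drift of nonexpansive dynamics is classical [17]. Our problem differs because the targets cannot be interpolated, so the test behavior is set by the direction of the drift.

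## 3 Preliminaries

**Preference data.** Let $y$ be the model's input, describing a prompt and two images $x^0,x^1$. The human label $z$ and the synthetic label $\hat z$ lie in $\{0,1\}$, and equal 1 when $x^1$ is preferred. Write $P_y$ for the conditional law of $(z,\hat z)$, and put
$$g(y)=\mathbb E[z\mid y],\qquad \hat g(y)=\mathbb E[\hat z\mid y].$$
The labeler is *deterministic* if $\hat z$ is a function of $y$. We assume that humans are not unanimous: for a fixed $\nu\in(0,1/2)$, each $P_y$ lies in the compact set $\mathcal K$ of laws with $\nu\le g\le1-\nu$.

The human label is observed when $r=1$, where $r\sim\mathrm{Bernoulli}(p)$ is independent of $(y,z,\hat z)$ and $0<p<1$. We call $\omega=(r,z,\hat z)$ the *type* of an example. The training set consists of $n$ i.i.d. examples.

**The DeDPO loss.** For $q\in(0,1]$, define weights and targets by
$$c=\frac qp\,r+\frac{1-q}{1-p}(1-r),\qquad w=\hat z+\frac rq(z-\hat z).$$
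The loss is
$$L(\theta)=\sum_{i=1}^n c_i\,\ell(f_\theta(y_i),w_i),\qquad \ell(u,w)=\int_0^uG(x)\,dx-wu. \tag{1}$$
When $G$ is the sigmoid $\sigma$, this is cross-entropy up to a constant. The choice $q=p$ is the DeDPO objective, $q=1/2$ is the balanced-batch version implemented in [3], and $q=1$ is DPO on the human labels alone. Every choice is unbiased, since
$$\mathbb E[c\mid y]=1,\qquad \mathbb E[cw\mid y]=g(y). \tag{2}$$

**Links.** We allow any $C^1$ link $G$ with $0<G'\le\Lambda$, $G(-u)=1-G(u)$, and $G(\infty)=1+b$ for some $b\in[0,\infty]$. The link is *saturating* if $b<\infty$ and $\sup_{u\ge0}u\,(1+b-G(u))<\infty$. The sigmoid is saturating with $b=0$. An affine link gives the squared loss of IPO [18]. Averaging over diffusion noise gives further saturating links (Sec. 5.2).

## 4 Analysis

### 4.1 Problem setting

We study logits $f_\theta(y)=\langle\theta,\phi(y)\rangle$ trained by gradient flow from the reference model:
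$$\dot\theta_t=-\nabla L(\theta_t),\qquad\theta_0=0,\qquad f_t:=f_{\theta_t}. \tag{3}$$
The data distribution and the finite-dimensional feature map may depend on $n$, while $p,q,\nu,G$ are fixed. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ average over a fresh input with the training set held fixed.

**Assumption 1 (Benign features).** We have $\phi=(\chi,\psi)$ with $\mathbb E\|\phi\|^2\le B^2$ for a fixed $B$. As $n\to\infty$:

- **(a)** The private block satisfies $\mathbb E(\|\psi\|^2-1)^2\to0$ and $n\|\Sigma_\psi\|_{\rm op}\to0$, where $\Sigma_\psi=\mathbb E\psi\psi^\top$.
- **(b)** The shared block $\chi\in\mathbb R^m$ satisfies $\|\langle\vartheta,\chi\rangle\|_2\le\kappa\|\langle\vartheta,\chi\rangle\|_1$ for all $\vartheta$, with $\kappa^2m/n\to0$.
- **(c)** For every continuous $F:\mathcal K\to\mathbb R$,
$$\mathcal A(F)^2:=\min_\vartheta\Big\{\|F(P_y)-\langle\vartheta,\chi\rangle\|_2^2+\|\vartheta\|^2/n\Big\}\to0.$$

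Condition (a) lets the model memorize a pair with negligible effect on new inputs. Conditions (b) and (c) say that the shared block can be estimated and can represent the signal. Sec. 5.1 gives examples.

### 4.2 DeDPO reverses its labeler

Put $\rho=1-q(1+b)$. The condition $\rho>0$ says that the amplified targets lie outside $[-b,1+b]$. For the sigmoid it holds for every $q<1$. Let $[\cdot]$ denote clipping to $[-b,1+b]$.

**Theorem 1 (Long training).** Suppose Assumption 1 holds, $G$ is saturating, and $\rho>0$. The equation
$$\mathbb E\big[c\,[w+v/c]\;\big|\;y\big]=g(y) \tag{4}$$
has a unique solution $v=v(y)$. It has the sign of $g-\hat g$, and $|v|\ge\rho|g-\hat g|$. There are random variables $U_n=O_P(1)$ and $\eta_n=o_P(1)$ such that, simultaneously for all $t\ge1$,
$$\boxed{\ \mathbb E_y\Big[\,|g-\hat g|\cdot\Big|\frac{f_t}{t}-v\Big|\,\Big]\le\frac{U_n}{\sqrt t}+\eta_n.\ } \tag{5}$$

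All proofs are in the supplement. The theorem determines the preference that the model ends with.

**Corollary 1 (Reversal).** In the setting of Theorem 1, for all $\epsilon>0$ and $t\ge1$,
$$\Pr_y\big(|g-\hat g|\ge\epsilon,\ (g-\hat g)f_t\le0\big)\le\frac{U_n/\sqrt t+\eta_n}{\rho\,\epsilon^2}.$$
If the labeler is deterministic and $t_n\to\infty$ at any rate, then $\mathbf 1\{f_{t_n}>0\}=1-\hat z$ outside a set of inputs of mass $o_P(1)$. Consequently,
$$\Pr\big(\mathbf 1\{f_{t_n}(y)>0\}=z\big)=1-\Pr(\hat z=z)+o_P(1).$$

A more accurate deterministic labeler thus gives a less accurate final model. This holds even if 99% of the pairs have human labels. A random labeler causes reversal whenever it exaggerates the human majority. For example, if humans choose an image 70% of the time and the labeler 90% of the time, the model learns to reject it.

### 4.3 Properties of the trajectory

#### 4.3.1 The human preference is learned first

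For $P\in\mathcal K$, let $\mathbb E_P$ average over the type. Consider a shared logit $h_t(P)$ and offsets $a_t(P,\omega)$ that solve
$$\dot a_t=c\,\big(w-G(h_t+a_t)\big),\qquad a_0=0,\qquad \mathbb E_P[c\,G(h_t+a_t)]=g. \tag{6}$$
Here $h_t+a_t$ represents the logit of a training pair. A new pair has no memorized offset and sees only $h_t$.

**Theorem 2 (Finite time).** Under Assumption 1, for any link and any $q\in(0,1]$, Eq. (6) has a unique solution. For each fixed $t>0$, $\|f_t-h_t(P_y)\|_1\to0$ in probability.

Since $h_0=G^{-1}(g)$, DeDPO is close to the population optimum at small positive times, as unbiasedness suggests. The next result describes what follows.

**Proposition 1.**

- **(a)** For human-only DPO ($q=1$) and $g\ne1/2$, $h_t$ has the sign of $g-1/2$ for all $t$.
- **(b)** For DeDPO with $q=p$ and $\rho>0$, suppose $\hat z=1$ and humans disagree with probability $\varepsilon=1-g$. Then
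$$G^{-1}(1-\varepsilon)-\varepsilon t\ \le\ h_t\ \le\ G^{-1}(1-\rho\varepsilon)-\rho\varepsilon t.$$

For the sigmoid and fixed $p$, the reversal time is therefore of order $\varepsilon^{-1}\log(1/\varepsilon)$ as $\varepsilon\to0$.

The proof of (b) explains the mechanism. The shared features hold the average training prediction at $1-\varepsilon$. Only a fraction $p\varepsilon$ of the pairs is corrected, and their sigmoid predictions cannot fall below zero. The predictions on the other pairs must then stay away from 1, so these pairs never stop memorizing their synthetic label. To preserve the average, the shared logit moves steadily in the opposite direction.

#### 4.3.2 Only the squared loss is immune

**Theorem 3.** Fix $q=p$. For a link $G$, the following are equivalent:

1. For all $t>0$ and all $P\in\mathcal K$ with $g\ne1/2$, $h_t(P)$ has the sign of $g-1/2$.
2. $G$ is affine on an interval that it maps onto $(1-1/p,\,1/p)$.
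3. $h_t(P)=G^{-1}(g)$ for all $t$ and all $P\in\mathcal K$.

Applying the DeDPO correction to the IPO loss therefore keeps the correct logit at every fixed time. Any loss of the form (1) that always keeps the correct sign must be quadratic over the whole range of amplified targets.

## 5 Examples

### 5.1 Feature maps

**Arbitrary preference data.** Fix any law of $(\bar y,z,\hat z)$ with $\bar y$ in a Euclidean space and $P_{\bar y}\in\mathcal K$. Choose functions $e_j$ with $|e_j|\le1$ whose span is dense in $L^2$. Let $\chi=(2^{-j}e_j(\bar y))_{j\le m}$. Append to the input an independent $\psi$ that is uniform on a unit sphere of dimension much larger than $n$. Then (a) holds. Norms on a finite-dimensional space are equivalent, so (b) holds if $m\to\infty$ slowly enough. Density gives (c).

**A Gaussian kernel.** The private block can also arise by itself. Let $y$ be uniform on $\{\pm1\}^d$, let $d^k\ll n\ll d^{k+1}$ for a fixed $k\ge1$, and let $P_y$ depend on at most $k$ coordinates. Use the kernel $Z^{-1}\exp(\langle y,y'\rangle/d)$ with $Z=\sum_{j>k}1/j!$. Its features are $\sqrt{\lambda_{|J|}}\prod_{i\in J}y_i$, where
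$$\lambda_j=Z^{-1}\cosh^d(1/d)\tanh^j(1/d)\sim Z^{-1}d^{-j}.$$
Let $\chi$ collect the sets with $|J|\le k$. Then $\|\psi\|^2=e/Z-\sum_{j\le k}\binom dj\lambda_j\to1$ and $n\lambda_{k+1}\to0$, which gives (a). Polynomials of degree at most $k$ on the cube satisfy $\|f\|_2\le e^k\|f\|_1$ [19, Thm. 9.22], which gives (b). Finally, $\mathcal A(F)^2\le\|F\|_\infty^2/(n\lambda_k)\to0$.

### 5.2 A diffusion model

Let $y$ be the prompt, and let the reference model generate $\mathcal N(\mu(y),I)$. Fix a unit style direction $\mathbf d$, and suppose each training pair satisfies $\langle x^1-x^0,\mathbf d\rangle=D$ for a fixed $D>0$. Write $\tau$ for the diffusion timestep, with $\alpha_\tau^2+\sigma_\tau^2=1$. The trainable model generates $\mathcal N(\mu(y)+\lambda f_\theta(y)\mathbf d,\,I)$, and its exact noise predictor is
$$\epsilon_\theta(x_\tau,\tau,y)=\sigma_\tau\Big(x_\tau-\alpha_\tau\big(\mu(y)+\lambda f_\theta(y)\mathbf d\big)\Big).$$
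We normalize $\lambda=1/(2\beta D\,\mathbb E[\alpha_\tau^2\sigma_\tau^2])$, where $\beta$ is the DPO coefficient.

**Proposition 2.** Averaged over timesteps and Gaussian noise, the diffusion DeDPO loss of this model equals Eq. (1) up to a constant. Its link is saturating, with
$$b\le\frac{\mathbb E[\alpha_\tau^3\sigma_\tau]}{D\,\mathbb E[\alpha_\tau^2\sigma_\tau^2]}.$$
If both images receive the same noise, then $b=0$.

Under Assumption 1, Corollary 1 applies whenever $q(1+b)<1$. On new prompts, the generated images then drift toward the style that a deterministic labeler rejects.

### 5.3 Comparison of methods

Take $p=1/4$ and a deterministic labeler that agrees with humans with probability 0.83 on every input. These values match the split and the average agreement reported for Pick-a-Pic in [3]. The table lists limiting test accuracies implied by our results. They are not measurements.

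| Method | $0<t<9.3$ | $t>15.1$ |
|---|---|---|
| DPO on human labels | 83% | 83% |
| DPO on pooled human and synthetic labels | 83% | 83% |
| DeDPO ($q=p$) | 83% | **17%** |
| Debiased squared loss ($q=p$) | 83% | 83% |

The pooled row gives equal weight to the labels $rz+(1-r)\hat z$. It follows from Theorem 2 and Proposition 1(a), whose proofs also cover fully labeled data ($p=q=c=1$).

## 6 Conclusion

Features that make memorization harmless for DPO make DeDPO compare the human preference rate with the labeler's rate. For a deterministic labeler, the final model contradicts it on almost every new pair. In this regime, the unbiasedness of DeDPO describes early training, and keeping it throughout training requires a quadratic loss.

# Supplementary Material

## A Theoretical Proofs

**Notation.** We use $\mathbb E$ for a fresh example, $\mathbb E_n$ for the empirical average, and $\mathbf E$ for expectation over the training set. Put $\|\theta\|_*=\|\theta\|/\sqrt n$ and $u^\pm=\max(\pm u,0)$. The symbols $C$, $U$ and $\eta$ denote a constant, a nonnegative $O_P(1)$ variable and a nonnegative $o_P(1)$ variable. They may change between occurrences but never depend on $t$ or $\theta$.

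### A.1 Sampling and comparison estimates

**Lemma 1.** Let $\zeta(y,\omega)$ be a fixed function with $|\zeta|\le1$ and $\mathbb E[\zeta\mid y]=0$.

1. $\mathbf E\|\sum_i\zeta_i\phi_i\|_*^2\le B^2$.
2. $\mathbf E\big(\langle\sum_j\zeta_j\psi_j,\psi_i\rangle-\zeta_i\big)^2\to0$, uniformly in $\zeta$.
3. The variable $\xi[\zeta]=\sup\{\mathbb E_n[\zeta\langle\vartheta,\chi\rangle]:\|\langle\vartheta,\chi\rangle\|_1\le1\}$ satisfies $\mathbf E\,\xi[\zeta]^2\le\kappa^2m/n$.
4. For fixed functions $k_\pm(y,\omega)$ bounded by $C$, and all $\theta$,
$$(\mathbb E-\mathbb E_n)[k_+f_\theta^++k_-f_\theta^-]\le U\|\theta\|_*.$$

*Proof.* Given the inputs, the $\zeta_i$ are independent and centered, so cross terms vanish. This proves item 1. It also bounds item 2 by $\mathbb E(\|\psi\|^2-1)^2+n\operatorname{tr}\Sigma_\psi^2$, which tends to zero since $\operatorname{tr}\Sigma_\psi^2\le B^2\|\Sigma_\psi\|_{\rm op}$.

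For item 3, take an $L^2$-orthonormal basis $(e_j)$ of the span of the coordinates of $\chi$. Then $\xi[\zeta]^2\le\kappa^2\sum_j\mathbb E_n[\zeta e_j]^2$ almost surely, and each summand has mean at most $1/n$.

For item 4, the map $u\mapsto k_+u^++k_-u^-$ is $C$-Lipschitz and vanishes at zero. Symmetrization and contraction [20] bound the expected supremum over $\|\theta\|\le1$ by $C\,\mathbf E\|n^{-1}\sum_i\pm\phi_i\|\le CB/\sqrt n$, with independent random signs. Positive homogeneity extends the bound to all $\theta$. ∎

**Lemma 2.** For all $\theta$,
$$L(\theta)/n\ge\tfrac\nu2\|f_\theta\|_1-C-U\|\theta\|_*. \tag{7}$$
Along the flow, $\|f_t\|_1+\|\theta_t\|_*\le U(1+t)$ and $\|\dot\theta_t\|_*^2\le U(1+1/t)$.

*Proof.* The convex function $\int_0^uG$ lies above its tangents of slopes $\nu/2$ and $1-\nu/2$. Hence
$$c\,\ell(u,w)\ge c(1-\nu/2-w)u^++c(w-\nu/2)u^--C.$$
By Eq. (2), both coefficients have conditional mean at least $\nu/2$. Lemma 1(4) gives Eq. (7).

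Let $Q=-L(\theta_t)/n=\int_0^t\|\dot\theta_s\|_*^2\,ds$. Then $\|\theta_t\|_*\le\sqrt{tQ}$, so
$$Q+\tfrac\nu2\|f_t\|_1\le C+U\sqrt{tQ}\le C+Q/2+U^2t/2.$$
Thus $Q+\|f_t\|_1\le U(1+t)$, which gives the first bound. Convexity of $L$ makes $\|\dot\theta_t\|$ nonincreasing, so $t\|\dot\theta_t\|_*^2\le Q$. This gives the second. ∎

We compare the flow with explicit paths. A *candidate path* consists of functions $h_t(P)$, $a_t(P,\omega)$ and $s_t(P,\omega)$, with $h,\dot h,s$ continuous in $(t,P)$, such that
$$a_0=0,\qquad\dot a_t=c(w-s_t),\qquad\mathbb E_P[c\,s_t]=g.$$
We evaluate them at $P=P_y$. By Eq. (2), $\dot a_t$ and $a_t$ are conditionally centered.

Let $RF$ be the minimizer in Assumption 1(c). It is linear in $F$. Both $\|RF\|_*$ and $\|F-\langle RF,\chi\rangle\|_2$ are at most $\mathcal A(F)$, and $\mathcal A(F)\le\|F\|_\infty$. Define
$$\bar\theta_t=\Big(Rh_t,\ \sum_ia_{t,i}\psi_i\Big),\qquad\bar f_t=h_t+a_t,\qquad e_t=f_{\bar\theta_t}-\bar f_t,$$
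where $e_t$ is evaluated on training examples.

**Lemma 3.** For a candidate path,
$$\mathbf E\,\mathbb E_ne_t^2+\mathbf E\|f_{\bar\theta_t}-h_t\|_2^2\le4\mathcal A(h_t)^2+o(1)\|a_t\|_\infty^2, \tag{8}$$
where the $o(1)$ is independent of $t$. For any $\theta$, put $\Delta=\theta-\bar\theta_t$ and $N=\mathbb E_n[c(G(f_\theta)-s_t)f_\Delta]$. Then
$$N=\frac1n\Big\langle\nabla L(\theta)+\sum_i\dot a_{t,i}\phi_i,\ \Delta\Big\rangle, \tag{9}$$
$$\frac1n\big\langle-\nabla L(\theta)-\dot{\bar\theta}_t,\Delta\big\rangle\le-N+C\big(\xi[\dot a_t]+\mathcal A(\dot h_t)\big)\big(\|f_\theta\|_1+\|\theta\|_*+\|h_t\|_\infty\big). \tag{10}$$

*Proof.* In each term of Eq. (8), the shared block has mean squared error at most $\mathcal A(h_t)^2$. On training examples, Lemma 1(2) bounds the private error. On a fresh input, its mean square is at most $\|\Sigma_\psi\|_{\rm op}\|\sum_ia_{t,i}\psi_i\|^2$, and Lemma 1(1) applies.

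Eq. (9) follows from $\nabla L=\sum_ic_i(G(f_\theta(y_i))-w_i)\phi_i$. By Eq. (9), the left side of Eq. (10) equals
$$-N+\mathbb E_n[\dot a_t\langle\Delta^\chi,\chi\rangle]-\tfrac1n\langle R\dot h_t,\Delta^\chi\rangle,$$
where $\Delta^\chi=\theta^\chi-Rh_t$ is the shared block of $\Delta$. The last two terms sum to at most $\xi[\dot a_t]\|\langle\Delta^\chi,\chi\rangle\|_1+\mathcal A(\dot h_t)\|\Delta^\chi\|_*$. Assumption 1(a) gives $\|\langle\theta^\psi,\psi\rangle\|_1\le C\|\theta\|_*$. Therefore
$$\|\langle\Delta^\chi,\chi\rangle\|_1\le\|f_\theta\|_1+C\|\theta\|_*+2\|h_t\|_\infty,\qquad\|\Delta^\chi\|_*\le\|\theta\|_*+\|h_t\|_\infty,$$
which proves Eq. (10). ∎

Along the flow, write $X_t=\|\theta_t-\bar\theta_t\|_*$. The left side of Eq. (10) is then $\frac12\frac d{dt}X_t^2$.

### A.2 Long training

**Lemma 4.** If $\rho>0$, Eq. (4) has a unique solution $v(P)$, which is continuous on $\mathcal K$. It has the sign of $g-\hat g$, and $|v|\ge\rho|g-\hat g|$. With
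$$s=[w+v/c],\qquad K=c\min(1+b-s,\ s+b),$$
we have $\mathbb E_PK\ge|g-\hat g|/C$.

*Proof.* The function $H(v)=\mathbb E_P[c\,[w+v/c]]$ is nondecreasing and 1-Lipschitz, with limits $-b$ and $1+b$. So $H(v)=g$ has a root. At $v=0$ only the amplified targets are clipped, and $w-[w]=(\rho/q)\,r(z-\hat z)$. Hence
$$g-H(0)=\rho(g-\hat g).$$
When $g\ne\hat g$, every root therefore has the stated sign and size. When $g=\hat g$, zero is a root.

Suppose $v>0$ is a root, so that $g\ge\hat g$. Let $c_0=(1-q)/(1-p)$. Every type contributes a nonnegative amount to $H(v)-H(0)$. Keeping only the types with $r=\hat z=0$ gives
$$(1-q)(1-\hat g)\,[v/c_0]\le\rho(g-\hat g)\le(1-q)(g-\hat g).$$
Thus $[v/c_0]\le(g-\hat g)/(1-\hat g)\le g\le1-\nu$. These types are unclipped, with $s=v/c_0\in(0,1-\nu]$, and they have probability at least $(1-p)\nu$. It follows that $H$ is strictly increasing near $v$, so the root is unique. It also follows that $v\le c_0$ and
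$$\mathbb E_PK\ge(1-q)\,\nu\min(\nu,v/c_0)\ge|g-\hat g|/C.$$

Negative roots are handled by exchanging the labels 0 and 1. If there is no nonzero root, zero is the unique root and $g=\hat g$. Finally, $v$ is bounded and has a closed graph, so it is continuous. ∎

**Proof of Theorem 1.** Use the candidate path $h_t=tv$, $s_t=s$, $a_t=tc(w-s)$. Both $\bar\theta_t$ and $e_t$ are proportional to $t$. Eq. (8) at $t=1$, Lemma 1(3) and Assumption 1 give, for all $t$,
$$\mathbb E_n|e_t|+\|f_{\bar\theta_t}-tv\|_1\le\eta t,\qquad\xi[\dot a_t]+\mathcal A(\dot h_t)\le\eta. \tag{11}$$

*A lower bound on $N$.* We have $\bar f_t=tc(w+v/c-s)$. This is positive only if $s=1+b$ and negative only if $s=-b$. Therefore $K\bar f_t=0$, and $(G(u)-s)\bar f_t\le0$ for every real $u$. Saturation and symmetry of $G$ give
$$(G(u)-s)u\ge(1+b-s)u^++(s+b)u^--C.$$
Combining these facts,
$$c(G(u)-s)(u-\bar f_t)\ge K|u|-C=K|u-\bar f_t|-C.$$
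On training examples, $f_\theta-\bar f_t=f_\Delta+e_t$. Since $G$ is bounded, for every $\theta$ we obtain
$$N\ge\mathbb E_n[K|f_\Delta|]-C-\eta t. \tag{12}$$

*Distance to the path.* Eqs. (10)–(12) and Lemma 2 give $\frac d{dt}X_t^2\le C+\eta(1+t)$. Since $X_0=0$,
$$X_t\le C\sqrt t+\eta t\qquad(t\ge1).$$

*Test error.* For $t\ge1$, Eq. (9), Lemma 1(1) and Lemma 2 give $N\le UX_t$. By Eq. (12) and Lemma 1(4),
$$\mathbb E[K|f_\Delta|]\le UX_t+C+\eta t\le U\sqrt t+\eta t.$$
Lemma 4 bounds the left side below by $\mathbb E[|g-\hat g|\,|f_\Delta|]/C$. Finally, $f_t-tv=f_\Delta+(f_{\bar\theta_t}-tv)$. Applying Eq. (11) and dividing by $t$ proves Eq. (5). ∎

**Proof of Corollary 1.** Where $(g-\hat g)f_t\le0$, the integrand in Eq. (5) is at least $\rho(g-\hat g)^2$. Markov's inequality gives the first claim. For a deterministic labeler, $|g-\hat g|\ge\nu$, and $g-\hat g>0$ exactly when $\hat z=0$. Take $\epsilon=\nu$. ∎

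### A.3 Finite time

**Proof of Theorem 2.** For each vector $a=(a_\omega)$, the constraint in Eq. (6) has a unique root $h(a,P)$, because its left side is strictly increasing in $h$ with range containing $(0,1)$. By the implicit function theorem, this root is $C^1$. Its partial derivatives in $a$ are nonpositive and sum to $-1$. So Eq. (6) is an ODE for $a$ with a globally Lipschitz $C^1$ vector field. Its unique solution, with $s_t=G(\bar f_t)$, is a candidate path.

Fix $T>0$, and allow constants to depend on $T$. The functions $h,\dot h,a,\dot a$ are bounded on $[0,T]\times\mathcal K$. On training examples, put
$$u=f_t-\bar f_t=f_\Delta+e_t,\qquad\delta=G(f_t)-G(\bar f_t).$$
Since $\delta^2\le\Lambda\delta u$, Young's inequality gives $|\delta e_t|\le\delta u/2+\Lambda e_t^2/2$. Hence
$$N\ge\tfrac12\mathbb E_n[c\,\delta u]-C\,\mathbb E_ne_t^2. \tag{13}$$
We have $\delta u\ge0$ and $X_0\le\mathcal A(h_0)$. Integrating Eq. (10) and using Lemma 2 gives
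$$X_T^2\le\mathcal A(h_0)^2+U\int_0^T\Big(\mathbb E_ne_t^2+\xi[\dot a_t]+\mathcal A(\dot h_t)\Big)dt.$$
By Eq. (8), Lemma 1(3) and Assumption 1, the mean of the integrand is uniformly bounded and tends to zero for each $t$. Dominated convergence gives $X_T=o_P(1)$.

At time $T$, Eq. (9), Lemma 1(1) and Lemma 2 now give $N=o_P(1)$. By Eqs. (8) and (13), $\mathbb E_n[c\,\delta u]=o_P(1)$. Since $\bar f_T$ is bounded and $G$ is continuous and strictly increasing, for each $\epsilon>0$ there is $C_\epsilon$ with $|u|\le\epsilon+C_\epsilon\delta u$. Hence $\mathbb E_n[c|f_\Delta|]=o_P(1)$. Eq. (2) and Lemma 1(4) give
$$\|f_\Delta\|_1=\mathbb E[c|f_\Delta|]\le\mathbb E_n[c|f_\Delta|]+UX_T=o_P(1).$$
Eq. (8) completes the proof. ∎

**Proof of Proposition 1.** (a) Only labeled pairs move. Let $a_+$ and $a_-$ be their offsets for $z=1$ and $z=0$, and put $f_\pm=h+a_\pm$ and $D=a_+-a_-$. Centering gives $a_+=(1-g)D$ and $a_-=-gD$. So $D$ solves a scalar autonomous Lipschitz ODE with $\dot D(0)=1/p$. By uniqueness, $\dot D$ never vanishes. Eq. (6) now reads
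$$G(-f_+)=p(1-g)\dot D,\qquad G(f_-)=pg\dot D.$$
If $g>1/2$, these identities imply $f_++f_->0$. Thus $h=\frac12(f_++f_-)+(g-\frac12)D>0$. The case $g<1/2$ is symmetric.

(b) Here $c=1$. The target is $1$ with probability $1-p\varepsilon$ and $1-1/p$ with probability $p\varepsilon$. Call the offsets $a_1,a_2$, and put $G_j=G(h+a_j)$. Whenever $a_1=a_2$, we have $\dot a_1-\dot a_2=1/p>0$. Hence $G_1\ge G_2\ge-b$ at all times. The constraint is
$$(1-p\varepsilon)G_1+p\varepsilon G_2=1-\varepsilon.$$
It gives $G_1\ge1-\varepsilon$ and $(1-p\varepsilon)(1-G_1)=\varepsilon(1-p+pG_2)\ge\rho\varepsilon$. Therefore $\dot a_1=1-G_1\in[\rho\varepsilon,\varepsilon]$. Substituting into $h=G^{-1}(G_1)-a_1$ proves both bounds. ∎

**Proof of Theorem 3.** Clearly 3 implies 1.

*2 implies 3.* The interval contains zero, so on it $G(u)=\frac12+\lambda u$ with $\lambda=G'(0)$. Put $h_t=G^{-1}(g)$ and $a_t=(w-g)(1-e^{-\lambda t})/\lambda$. Then
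$$\tfrac12+\lambda(h_t+a_t)=w-(w-g)e^{-\lambda t}\in(1-1/p,\,1/p).$$
So $h_t+a_t$ stays in the interval, and direct substitution verifies Eq. (6).

*1 implies 2.* Take $\hat z=1$ and let $g\to1/2$ from both sides. By continuity, $h_t=0$ for all $t$ when $g=1/2$. Use the notation of Proposition 1(b), with $M=2/p-1>1$ and the odd function $\Gamma=G-\frac12$. Centering gives $a_2=-Ma_1$, and the constraint becomes
$$\Gamma(Ma_1)=M\,\Gamma(a_1).$$
Since $\dot a_1=1-G(a_1)$, the offset $a_1$ sweeps $[0,x^*)$, where $x^*=\sup\{x:G(x)<1\}$. For $0\le u<Mx^*$, iteration gives
$$\Gamma(u)=M^j\,\Gamma(u/M^j)\longrightarrow G'(0)u\qquad(j\to\infty).$$
So $G$ is affine on $(-Mx^*,Mx^*)$. This forces $x^*<\infty$ and $G(x^*)=1$. Hence $G(Mx^*)=(1+M)/2=1/p$, and symmetry gives the other endpoint. ∎

### A.4 The diffusion link

**Proof of Proposition 2.** For $x_\tau^j=\alpha_\tau x^j+\sigma_\tau\epsilon^j$, the reference residual is
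$$\epsilon^j-\epsilon_{\rm ref}=\alpha_\tau^2\epsilon^j-\alpha_\tau\sigma_\tau(x^j-\mu).$$
The trainable model adds $\alpha_\tau\sigma_\tau\lambda f_\theta(y)\mathbf d$ to both residuals. The Diffusion-DPO logit is $-\beta$ times the change in squared residual on $x^1$, plus $\beta$ times the change on $x^0$. The quadratic terms cancel, and the logit equals $Sf_\theta(y)$, where
$$S=2\beta\lambda\Big(\alpha_\tau^2\sigma_\tau^2D-\alpha_\tau^3\sigma_\tau\langle\epsilon^1-\epsilon^0,\mathbf d\rangle\Big),\qquad\mathbb ES=1.$$
The averaged cross-entropy at $f_\theta(y)=u$ is $\mathbb E\log(1+e^{Su})-wu$. Its link is $G(u)=\mathbb E[S\sigma(Su)]$.

We have $G(u)+G(-u)=1$, $0<G'\le\mathbb ES^2/4$, and $G(\infty)=\mathbb ES^+=1+\mathbb ES^-$. For $u\ge0$,
$$u\,(G(\infty)-G(u))=\mathbb E\big[u|S|\,\sigma(-u|S|)\big]\le1,$$
so $G$ is saturating. The bound on $b=\mathbb ES^-$ follows from $\mathbb E\langle\epsilon^1-\epsilon^0,\mathbf d\rangle^+\le1$. With shared noise, $S\ge0$. ∎

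## B Additional Results

Reversal also holds on average along stochastic gradient descent. Let $\theta^{j+1}=\theta^j-\gamma\,\Gamma_j$ with $\theta^0=0$ and a fixed step size $\gamma>0$. Given the data and the past, suppose $\Gamma_j$ has mean $\nabla L(\theta^j)/n$ and second moment at most a data-dependent $U=O_P(1)$. This covers uniformly sampled mini-batches, including those with fresh diffusion noise in Sec. 5.2. Put $t_j=\gamma j/n$, and let $\mathsf E$ average over the algorithm's randomness.

**Proposition 3.** In the setting of Theorem 1, for every $J$ with $t:=t_J\ge1$,
$$\frac1J\sum_{j<J}\mathsf E\,\mathbb E_y\big[|g-\hat g|\,|f_{\theta^j}-t_jv|\big]\le U\sqrt t+\eta t.$$

*Proof.* Convexity gives $\langle\nabla L(\theta),\theta\rangle\ge L(\theta)$. With Eq. (7),
$$\mathsf E\|\theta^{j+1}\|_*^2\le\mathsf E\|\theta^j\|_*^2+\frac\gamma n\,\mathsf E\big[U+U\|\theta^j\|_*-\nu\|f_{\theta^j}\|_1\big].$$
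Let $Y^2=\max_{j\le J}\mathsf E\|\theta^j\|_*^2$. Summing gives $Y^2\le Ut(1+Y)$. Hence $Y\le Ut$, and the same sum gives $\frac\gamma n\sum_{j<J}\mathsf E\|f_{\theta^j}\|_1\le Ut^2$.

Use the path from Theorem 1 and put $\Delta_j=\theta^j-\bar\theta_{t_j}$. The increment of $\Delta_j$ has conditional mean $\frac\gamma n(-\nabla L(\theta^j)-\dot{\bar\theta})$, and its mean squared $*$-norm is at most $U\gamma/n$. Expand $\|\Delta_{j+1}\|_*^2$, apply Eqs. (10)–(12), and sum. For every $J'\le J$,
$$\mathsf E\|\Delta_{J'}\|_*^2+\frac{2\gamma}n\sum_{j<J'}\mathsf E\,\mathbb E_n[K|f_{\Delta_j}|]\le Ut+\eta t^2.$$
By Lemma 1(4), the average of $\mathsf E\,\mathbb E[K|f_{\Delta_j}|]$ over $j<J$ is at most $U\sqrt t+\eta t$. Lemma 4 and Eq. (11) finish the proof. ∎

## C Limitations

Our theorems concern linear logits with benign features, binary synthetic labels, and humans who are not unanimous. They do not cover feature learning, adaptive optimizers or weight decay. Theorem 1 is uniform over late times. The positive results for DPO and the squared loss take $n\to\infty$ at a fixed time, and they make no claim about variance reduction. We ran no experiments, and we do not claim that the training runs of [3] reach the reversal time. Our results are consistent with the convergence theorem of [3], whose assumptions exclude this regime.
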